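\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Sol}{\mathscr{S}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\W}{\mathscr{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title[on approximating constrained mappings]{on approximating constrained mappings\\with neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A(\partial)u=0$ be any system of linear differential equations with constant coefficients, and call a feedforward network \emph{exact} if it satisfies the system identically. Saremi studied the case of gradient fields and suggested that, for any constraint, the only option may be an implicit parametrization, in which a differential operator is applied to a network. We settle this question for all such systems. With ReLU, sigmoid, tanh or SiLU activations, exact networks of all depths have the same closure as networks with one hidden layer and tied weights, which gives a criterion for universality. With sigmoid or tanh, the optimal error for targets of smoothness $s$ under Gaussian inputs is of order $m^{-s/(2\rho)}$, where $m$ is the width of the last hidden layer and $\rho$ is an integer determined by the system. For every nontrivial homogeneous constraint that has an implicit parametrization, implicit networks can be exponentially smaller than exact networks with these smooth activations. With ReLU, they can always be replaced by exact networks of polynomial size.
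\end{abstract}
\maketitle

The discussion in~\cite{Sar19} ends with an open problem. That paper argues that a deep network can satisfy $\partial_j\psi_i=\partial_i\psi_j$ only by giving up its expressive power, and recommends the gradient of a scalar network instead. It then suggests that the same may hold for any constraint, so that a ``dual'' network would be the only option, and it asks about universal approximation of constrained mappings in general. We take up this problem for all constraints of the form
\begin{equation}\label{eq:system}
A(\partial)u=0,\qquad u:\R^d\to\R^n,
\end{equation}
where $A(\xi)$ is a matrix of real polynomials with $n$ columns. Gradient fields, incompressible flows, stresses in equilibrium, and the equations of Maxwell, Laplace and Stokes are examples. The system is \emph{homogeneous} if each row of $A$ is homogeneous.

Models that satisfy such constraints have since been built from potentials~\cite{HJWS20,RLC22,HLT26}, from tied weights~\cite{CPM24}, and from complex exponentials~\cite{HLR23}. Each of these is a particular construction. Our question is what can be done by \emph{any} network that satisfies Eq.~\ref{eq:system}, whatever its depth and however its parameters are arranged.

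By a network we mean a map
\begin{equation}\label{eq:net}
\psi(x)=\Lambda(x)+\sum_j v_j\,\sigma(g_j(x)),
\end{equation}
where $\Lambda$ is affine, $v_j\in\R^n$, and $g_j$ is an affine function of $x$ and of the earlier units $\sigma(g_1),\dots,\sigma(g_{j-1})$. This covers all depths and all skip connections. The activation $\sigma$ is either the ReLU or one of three functions that we call the \emph{smooth activations}: the sigmoid $\varsigma(t)=1/(1+e^{-t})$, tanh, and the SiLU $t\varsigma(t)$. Unless stated otherwise, errors are measured in $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure. We write $\Sol\subset L^2(\gamma)$ for the closed space of distributional solutions of Eq.~\ref{eq:system}.

A network is \emph{exact} if it lies in $\Sol$, and exact networks are \emph{universal} if they are dense in $\Sol$. An \emph{implicit parametrization} is a polynomial matrix $B$ with $AB=0$ such that the fields $B(\partial)\phi$ are dense in $\Sol$, where $\phi$ ranges over smooth maps whose derivatives grow at most polynomially.

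We first prove that depth never enlarges the set of solutions that exact networks can approximate, and we identify this set (Theorem~\ref{thm:universal}). We then determine how wide the last hidden layer must be (Theorem~\ref{thm:rate}). Finally we compare exact networks with implicit ones. In terms of size, the suggestion in~\cite{Sar19} turns out to be right for the smooth activations (Theorem~\ref{thm:gap}) and wrong for the ReLU (Theorem~\ref{thm:relu}).

{\bf One hidden layer.} A nonzero vector $v\in\R^n$ and a nonzero subspace $U\subset\R^d$ form a \emph{tied pair} if
$$A(\xi)v=0\quad\text{for all }\xi\in U.$$
A \emph{shear} of this pair is a field $vF(P_Ux)$ in $L^2(\gamma)$, where $F$ is scalar and $P_U$ is the orthogonal projection. Every shear is a solution. For gradient fields, the tied pairs are $(v,\R v)$, which are the familiar tied weights of~\cite{Vin11}. For divergence-free fields, they are the pairs with $U\perp v$. A \emph{tied network} is
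$$\psi(x)=\Lambda(x)+\sum_j v_j\,\sigma(\langle\xi_j,x\rangle+\beta_j),$$
where $\Lambda$ is an affine solution and each $(v_j,\R\xi_j)$ is a tied pair.

We describe spans of shears by duality. Write $u=\sum_N u_N$ for the decomposition of $u\in L^2(\gamma)$ by Hermite degree. For a vector of polynomials $q\in\R[\xi]^n$, let $H_q$ be obtained by replacing each monomial $\xi^\alpha$ with the Hermite polynomial $(-1)^{|\alpha|}\partial^\alpha\gamma/\gamma$. For $u$ of polynomial growth,
\begin{equation}\label{eq:pairing}
\langle H_q,u\rangle=\int \big(q(\partial)\cdot u\big)\,d\gamma,
\end{equation}
with derivatives taken in the sense of distributions. In orthonormal coordinates adapted to $U$, one sees that the Hermite components of a shear are polynomial shears of the same pair. By Eq.~\ref{eq:pairing}, $H_q$ is orthogonal to all shears of $(v,U)$ if and only if $q(\xi)\cdot v=0$ for all $\xi\in U$. In that case we say that $q$ \emph{vanishes on the pair}.

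For $0\le\ell\le d$, let $\V_\ell$ be the closed span of the shears with $\dim U>\ell$, and let $J_\ell$ be the set of $q$ that vanish on all tied pairs with $\dim U>\ell$. Then $J_\ell$ is a graded submodule of $\R[\xi]^n$, the space $\V_\ell$ contains the Hermite components of its elements, and
\begin{equation}\label{eq:dual}
\V_\ell=\{u:\ \langle H_q,u\rangle=0\text{ for all }q\in J_\ell\}.
\end{equation}
Put
$$\W=\{\text{affine solutions}\}+\V_0\ \subset\ \Sol.$$

\begin{proposition}\label{prop:one}
Tied networks are exact, and their closure is $\W$.
\end{proposition}
\begin{proof}[\bf Proof]
Tied networks lie in the closed space $\W$. A polynomial $q$ vanishes on $(v,U)$ if it vanishes on $(v,\R\xi)$ for every line in $U$. By duality, $\V_0$ is therefore already the closed span of the shears with $\dim U=1$. Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure on a Euclidean space~\cite{Hor91}. Apply this in the variable $\langle\xi,x\rangle$, with the activation $\sigma(t+1)-\sigma(t)$.
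\end{proof}

\begin{remark}\rm
This duality is the one used for scalar ridge functions in~\cite{LP93}. For a homogeneous system, the vectors that occur in tied pairs make up the wave cone of compensated compactness~\cite{Tar79}.
\end{remark}

{\bf More hidden layers, smooth activations.} In a deep network, different units might violate the constraint in ways that cancel. Such cancellations are set aside as exceptional in~\cite{Sar19}. We cannot do so here, since the parameters of exact networks are themselves exceptional. The next proposition shows that only the obvious cancellations occur.

Call a network \emph{reduced} if no $g_j$ is constant and no two are equal up to sign. Since $\tanh t=2\varsigma(2t)-1$, we need not treat tanh separately. We have $\sigma(-t)=1-\sigma(t)$ for the sigmoid and $\sigma(-t)=\sigma(t)-t$ for the SiLU. Hence any network can be reduced, without changing $\psi$, by eliminating constant units and the later unit of each offending pair. For the sigmoid, this does not increase the number of nonzero $v_j$.

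\begin{proposition}[The constraint holds unit by unit]\label{prop:units}
Let $\psi$ be a reduced exact network with a smooth activation. Then $A(\partial)[v_jF(g_j)]=0$ for every $j$ and every smooth $F:\R\to\R$.
\end{proposition}
\begin{proof}[\bf Proof]
By the chain rule,
$$A(\partial)[v_jF(g_j)]=\sum_{r\ge0}F^{(r)}(g_j)\,c_{jr},$$
where the vectors $c_{jr}$ are polynomials in the derivatives of $g_j$ and do not depend on $F$. Call the unit $j$ \emph{bad} if some $c_{jr}$ is not identically zero. We must show that no unit is bad.

\emph{Independent exponentials.} Go through $g_1,g_2,\dots$ in order, and keep each one that is not a constant plus a rational combination of earlier ones. Dividing the kept functions by a suitable integer gives $y_1,\dots,y_p$ such that each $g_j$ is a constant plus an integer combination of the $y_i$ kept up to step $j$. Put
$$\theta_i=e^{y_i},\qquad \FF_i=\mathbb{C}(x_1,\dots,x_d,\theta_1,\dots,\theta_i).$$
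By induction, $y_i\in\FF_{i-1}$. Indeed, each unit that feeds $y_i$ has both $g_j$ and $e^{g_j}$ in $\FF_{i-1}$, and $\sigma(g_j)$ is a rational function of these two. In particular, each field $\FF_i$ is closed under differentiation.

Ax's theorem~\cite[Theorem 3]{Ax71} says that if $M$ analytic functions are linearly independent over $\mathbb{Q}$ modulo constants, then they and their exponentials generate a field whose transcendence degree over $\mathbb{C}$ is at least $M$ plus the rank of their Jacobian. Apply it to $y_1,\dots,y_p,\lambda_1x_1,\dots,\lambda_dx_d$, choosing each real $\lambda_a$ outside a countable set so that independence holds. The transcendence degree is at least $p+2d$. The field is generated by the $p+2d$ functions $\theta_i$, $x_a$, $e^{\lambda_ax_a}$, so these are algebraically independent. Thus $\theta_i$ is transcendental over $\FF_{i-1}$.

\emph{A pole that cannot cancel.} The \emph{level} of $j$ is the largest $i$ such that $y_i$ occurs in $g_j$. If $j$ has level $i$, then $g_j$ and the entries of $c_{jr}$ lie in $\FF_{i-1}$, and $\sigma^{(r)}(g_j)\in\FF_i$. Suppose there are bad units. Let $i$ be their largest level, and let $I$ be the set of bad units of that level. Exactness implies that the entries of
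\begin{equation}\label{eq:top}
\sum_{j\in I}\sum_r\sigma^{(r)}(g_j)\,c_{jr}
\end{equation}
lie in $\FF_{i-1}$.

For $j\in I$, write $e^{g_j}=(\theta_i/a_j)^{n_j}$, where $n_j$ is a nonzero integer and $a_j$ is a positive analytic function that is algebraic over $\FF_{i-1}$. Adjoin the $a_j$ to $\FF_{i-1}$, and regard Eq.~\ref{eq:top} as a rational function of the transcendental $\theta_i$ over this field. It is constant. The finite poles of $\sigma^{(r)}(g_j)$ are the points $a_j\zeta$ with $\zeta^{n_j}=-1$, and each has order exactly $r+1$. For the sigmoid, this holds because $\varsigma^{(r)}$ is a polynomial of degree $r+1$ in $\varsigma$. For the SiLU, it follows from $\sigma^{(r)}(g_j)=g_j\varsigma^{(r)}(g_j)+r\varsigma^{(r-1)}(g_j)$, where the factor $g_j$ is a nonzero element of the coefficient field.

Choose $j\in I$ with $|n_j|$ largest, and let $\zeta$ be a primitive root of unity of order $2|n_j|$. Suppose that $a_j\zeta$ is also a pole $a_k\zeta'$ of a unit $k\in I$. Taking absolute values of these functions gives $a_k=a_j$, so $\zeta^{n_k}=-1$. Then $n_k$ is an odd multiple of $n_j$, so $n_k=\pm n_j$ and $g_k=\pm g_j$. Since the network is reduced, $k=j$. Now take the largest $r$ with $c_{jr}\ne0$. Some entry of Eq.~\ref{eq:top} has a pole of order $r+1$ at $a_j\zeta$, a contradiction.
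\end{proof}

For equations of order two or more, Proposition~\ref{prop:units} gives nonlinear conditions on $\nabla g_j$, such as the eikonal equation. The next proposition makes them linear.

\begin{proposition}[The gradients of a network fill their span]\label{prop:span}
Let $g$ be a scalar network with a smooth activation, and let $U$ be the linear span of the vectors $\nabla g(x)$. A homogeneous polynomial that vanishes at every $\nabla g(x)$ vanishes on $U$.
\end{proposition}
\begin{proof}[\bf Proof]
Let $E$ be the span of the differences $\nabla g(x)-\nabla g(x')$. The Hessian of $g$ has its range in $E$. It is enough to show that its rank is $\dim E$ somewhere. Indeed, the image of $\nabla g$ then contains an open subset of $\nabla g(0)+E$. The polynomial vanishes on this affine space and on its multiples, whose union is dense in $U$.

Suppose the rank is always smaller. On a small ball $\Omega$ where it is maximal, choose a nonvanishing analytic field $a(x)\in E\cap\ker\nabla^2g(x)$. The fibres of $\nabla g$ in $\Omega$ are flat, by a classical argument~\cite{HN59}. Namely, the image of $\nabla g$ is locally a manifold, and by symmetry $\ker\nabla^2g(x)$ is its normal space at $\nabla g(x)$, so each fibre has a constant tangent space. Consequently
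\begin{equation}\label{eq:ray}
\nabla g(x+ta(x))=\nabla g(x)\qquad(x\in\Omega)
\end{equation}
for small $t$, and for all real $t$ by analyticity.

Let $Y\subset E$ be the span of the vectors $a(x)$. By analyticity, it does not change when $\Omega$ is shrunk. Call a function \emph{simple} if it has the form $\langle\omega,x\rangle+G(x)$, with $G$ smooth and invariant under translation by $Y$. Write $f\sim\tilde f$ if $f-\tilde f$ and its gradient tend to zero along every ray $x+ta(x)$, with $x\in\Omega$ and $t\to+\infty$.

We claim that, after shrinking $\Omega$, each unit of $g$ is equivalent to a simple function. If this holds for the units before $j$, then $g_j\sim\tilde g_j=\langle\omega,x\rangle+G$ for a simple $\tilde g_j$, whose gradient is constant along each ray. If $\omega\perp Y$, then $\tilde g_j$ is itself constant along each ray, and $\sigma(g_j)\sim\sigma(\tilde g_j)$, which is simple. Otherwise, shrink $\Omega$ so that $\langle\omega,a(x)\rangle$ has a fixed nonzero sign. Then $g_j$ tends to the same one of $\pm\infty$ along all the rays. At that end, $\sigma$ has an affine asymptote $\alpha$, with $\sigma-\alpha\to0$ and $\sigma'-\alpha'\to0$. So $\sigma(g_j)\sim\alpha(\tilde g_j)$, which is simple. This proves the claim.

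Hence $g\sim\langle\omega,x\rangle+G$ for some simple function. By Eq.~\ref{eq:ray}, $\nabla g=\omega+\nabla G$ on $\Omega$. So $P_Y\nabla g$ is constant on $\Omega$, and therefore on $\R^d$. This says that $Y\perp E$, which contradicts $0\ne Y\subset E$.
\end{proof}

\begin{theorem}[An exact network is a sum of shears, one for each unit]\label{thm:shears}
A reduced network with a smooth activation is exact if and only if $\Lambda$ is a solution and every nonzero $v_j$ is tied to $U_j=\operatorname{span}\{\nabla g_j(x):x\in\R^d\}$.
\end{theorem}
\begin{proof}[\bf Proof]
The function $g_j$ depends only on $P_{U_j}x$, so the conditions are sufficient. Conversely, let $\psi$ be exact, and let $p(\xi)$ be an entry of $A(P_{U_j}\xi)v_j$. Proposition~\ref{prop:units} gives $p(\partial)e^{tg_j}=0$ for all real $t$. If $p\neq0$, let $p_k$ be its homogeneous part of top degree $k$. The coefficient of $t^k$ in $e^{-tg_j}p(\partial)e^{tg_j}$ is $p_k(\nabla g_j)$, which must be zero. By Proposition~\ref{prop:span}, $p_k$ vanishes on $U_j$. Since $p_k=p_k\circ P_{U_j}$, it is the zero polynomial, a contradiction. Thus every nonzero term of the sum in Eq.~\ref{eq:net} is a shear, and $\Lambda$ is a solution by subtraction.
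\end{proof}

\begin{remark}\rm
Separating units by their complex poles is the method of~\cite{Fef94,VB21}, where it is used to recover a network from its function. Ax's theorem lets us work with the poles of rational functions, with coefficients that depend on $x$. Note also that different units may have different $U_j$. For example, $\psi_i(x)=\sigma(\sigma(x_i))$ is a gradient field with $d$ features. The one-feature conclusion of~\cite{Sar19} is obtained by cancelling intermediate weights, most of which are zero in this example.
\end{remark}

{\bf More hidden layers, ReLU.} Exact ReLU networks need not be finite sums of shears. We will construct compactly supported ones in Theorem~\ref{thm:relu}. They do, however, inherit the equations that shears satisfy.

\begin{proposition}\label{prop:pl}
Let $\psi$ be a continuous solution that is affine on each cell of a finite hyperplane arrangement. Then $q(\partial)\cdot\psi=0$ for every homogeneous $q\in J_0$ of degree at least two.
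\end{proposition}
\begin{proof}[\bf Proof]
Suppose the distribution $w=q(\partial)\cdot\psi$ is not zero. Among the points of its support, take one whose face in the arrangement has the largest dimension, and move it to the origin. Let $U$ be the orthogonal complement of that face. Since $q(\partial)$ annihilates affine maps, $U\ne0$.

Let $\Lambda$ be the affine piece of $\psi$ on an adjacent cell. It solves Eq.~\ref{eq:system} on an open set, and hence everywhere. All adjacent pieces agree on the face, so near the origin
$$\psi=\Lambda+\chi\circ P_U,$$
where $\chi:U\to\R^n$ is positively homogeneous of degree one. From now on, restrict all polynomials to $U$. Near the origin, $w=w_0\circ P_U$, where $w_0=q(\partial)\cdot\chi$. Nearby points with $P_Ux\ne0$ lie in faces of larger dimension. So the homogeneous distribution $w_0$ is nonzero and supported at the origin of $U$.

Let $A_r$ be the part of $A$ of degree $r$. The distributions $A_r(\partial)\chi$ are homogeneous of the distinct degrees $1-r$, and their sum vanishes near the origin. Hence each of them vanishes. Stack the matrices $A_r$ into one matrix $\hat A$, so that $\hat A(\partial)\chi=0$.

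For real $\xi\in U\setminus\{0\}$, the nonzero vectors in $\ker\hat A(\xi)$ are those tied to $\R\xi$. Since $q\in J_0$, the vector $q(\xi)$ lies in the row space of $\hat A(\xi)$. Appending the row $q^{\top}$ therefore does not raise the rank of $\hat A$ over the field of rational functions on $U$. So $p\,q^{\top}=c\hat A$ for a nonzero polynomial $p$ and a polynomial row $c$. This gives $p(\partial)w_0=0$. But the Fourier transform of $w_0$ is a nonzero polynomial, so this is impossible.
\end{proof}

\begin{theorem}[Depth does not affect universality]\label{thm:universal}
For every system, and for each of the four activations, the closure of the set of exact networks is $\W$, the closure of the tied networks with one hidden layer.

For a homogeneous system, exact networks are universal if and only if the following holds: every homogeneous $q\in\R[\xi]^n$ of degree at least two that lies in the row space of $A(\xi)$ at every real $\xi$ is a polynomial combination of the rows of $A$.
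\end{theorem}
\begin{proof}[\bf Proof]
By Proposition~\ref{prop:one}, the first claim follows once we show that every exact $\psi$ lies in $\W$. For smooth activations, this is Theorem~\ref{thm:shears}. For the ReLU, Proposition~\ref{prop:pl} and Eqs.~\ref{eq:pairing} and~\ref{eq:dual} give $\psi_N\in\V_0$ for all $N\ge2$. The remainder $\psi_0+\psi_1$ is then an affine solution.

Now let the system be homogeneous, and let $M$ be the graded module generated by its rows. Each $\partial_i$ lowers Hermite degree by exactly one, so the Hermite components of a solution are solutions, and $\Sol$ is the orthogonal complement of $\{H_q:q\in M\}$. The spaces $\W$ and $\Sol$ agree in degrees zero and one. By Eq.~\ref{eq:dual}, they agree in degree $N\geq2$ if and only if $J_0$ and $M$ do. Finally, a homogeneous $q$ of that degree lies in $J_0$ if and only if $q(\xi)\perp\ker A(\xi)$ for all real $\xi$.
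\end{proof}

We can now compare the two parametrizations as to universality. All four possibilities occur.
\begin{itemize}
\item {\it Both work.} If a homogeneous system has an implicit parametrization $B$, then exact networks are universal. Indeed, the columns of $B(\xi)$ lie in $\ker A(\xi)$, so $q^{\top}B=0$ for all $q\in J_0$, and hence $B(\partial)\phi\in\V_0$. This covers gradient fields, divergence-free fields and closed forms.
\item {\it Only exact networks work.} For the wave equation, $A(\tau,\eta)=\tau^2-|\eta|^2$, and $AB=0$ forces $B=0$. Division by $A$ in the variable $\tau$ shows that a polynomial vanishing on the light cone is a multiple of $A$. So exact networks are universal.
\item {\it Only implicit networks work.} Take $u=(u_0,u')$ with the constraint $u'=\nabla u_0$. It is parametrized by $(\phi,\nabla\phi)$. There are no tied pairs, so exact networks are affine. In other words, \emph{the gradient of a non-affine network is never a network with the same activation.} This is a precise form of the informal comparison between $\nabla\phi$ and feedforward networks in~\cite{Sar19}.
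\item {\it Neither works.} For the Laplace equation with $d\ge2$, and for the heat equation, $B=0$ and there are no tied pairs.
\end{itemize}

{\bf The last hidden layer.} Next we ask what exactness costs. The \emph{readout width} of a network is the number of nonzero $v_j$ in Eq.~\ref{eq:net}. For a layered network, it is at most the width of the last hidden layer. Without a constraint, readout width $n$ is enough for universality. With a constraint, the width needed is governed by one integer.

For $1\le\ell\le d$, let
$$h_\ell(N)=\dim\,(J_\ell/J_0)_{\le N}.$$
By Eq.~\ref{eq:dual}, this is the dimension of the space of polynomials of degree at most $N$ in $\V_0$ that are orthogonal to $\V_\ell$. The graded module $J_\ell/J_0$ is finitely generated, so by Hilbert's theorem $h_\ell$ agrees with a polynomial for large $N$. Define $\rho=\rho(A)$ as the least nonnegative integer such that
\begin{equation}\label{eq:rho}
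h_\ell(N)=O(N^{\ell+\rho})\qquad\text{for all }1\le\ell\le d.
\end{equation}
For $s>0$, let $\Vert u\Vert_s^2=\sum_N(1+N)^s\Vert u_N\Vert^2$. For integer $s$, this Gaussian Sobolev norm is equivalent to $\big(\sum_{|\alpha|\le s}\Vert\partial^\alpha u\Vert^2\big)^{1/2}$.

\begin{theorem}[The optimal rate for every constraint]\label{thm:rate}
Let $\sigma$ be the sigmoid or tanh, and let
$$\mathcal{E}(m)=\sup_{u\in\W,\ \Vert u\Vert_s\le1}\ \inf_\psi\Vert u-\psi\Vert,$$
where $\psi$ ranges over exact networks of any depth and size with readout width at most $m$. If $\rho=0$, then $\mathcal{E}(m)=0$ for large $m$. If $\rho\ge1$, then
$$c\,m^{-s/(2\rho)}\le\mathcal{E}(m)\le C\,m^{-s/(2\rho)}\qquad(m\geq1),$$
where $c,C>0$ depend only on $A$ and $s$. Two hidden layers suffice for the upper bound.
\end{theorem}
\begin{proof}[\bf Proof]
\emph{Upper bound.} Fix $N\geq1$. We choose $O(N^\rho)$ tied pairs such that every $q$ of degree at most $N$ that vanishes on them lies in $J_0$. Call a $q$ of degree at most $N$ a \emph{survivor} if it vanishes on the pairs chosen so far. We work in stages $\ell=d,d-1,\dots,1$. At the start of stage $\ell$, all survivors lie in $J_\ell$; this is vacuous for $\ell=d$.

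As long as some survivor $q$ is not in $J_{\ell-1}$, add a pair $(v,U)$ with $\dim U=\ell$ on which $q$ does not vanish. To count these steps, consider the space $Q$ of elements of $J_\ell$ of degree at most $2N$ that vanish on the pairs chosen so far. Before the step, $Q$ contains $pq$ for every scalar polynomial $p$ of degree at most $N$. The restrictions of the functions $p\,(q\cdot v)$ to $U$ span a space of dimension $\binom{N+\ell}{\ell}$, so the step lowers $\dim Q$ by at least this much. Since $Q$ always contains $(J_0)_{\le2N}$, the stage has at most
$$h_\ell(2N)\Big/\binom{N+\ell}{\ell}=O(N^\rho)$$
steps. After the last stage, all survivors lie in $J_0$.

By duality, the polynomial shears of the chosen pairs span all polynomials of degree at most $N$ in $\V_0$. If $u\in\W$ and $\Vert u\Vert_s\le1$, the Hermite truncation of $u$ at degree $N$ is within $N^{-s/2}$ of $u$. This truncation is an affine solution plus one shear $vF(P_Ux)$ for each chosen pair. By~\cite{Hor91}, approximate $F$ by a network $G$ on $U$ with one hidden layer. Then $v\,\eta^{-1}\tanh(\eta G(P_Ux))$ is exact, has readout width one, and tends to $vG(P_Ux)$ as $\eta\to0$. Hence $\mathcal{E}(m)\le N^{-s/2}$ whenever $m\geq CN^\rho$. This gives the upper bound and the case $\rho=0$.

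\emph{Lower bound.} Since $\rho\ge1$, there is an $\ell$ with $h:=h_\ell(N)\ge cN^{\ell+\rho}$ for all large $N$. Let $E$ be the $h$-dimensional space of polynomials of degree at most $N$ in $\V_0$ that are orthogonal to $\V_\ell$, and fix an orthonormal basis of $E$.

By Theorem~\ref{thm:shears}, an exact network of readout width at most $m$ is an affine map plus at most $m$ shears. Project it onto $E$. Shears with $\dim U>\ell$ project to zero. Each other shear has the same projection as its Hermite truncation at degree $N$, which has the form $v\,p(Mx)$, where $M$ is an $\ell\times d$ matrix and $p$ has degree at most $N$. Treat as independent variables the entries of $v$, the coefficients of $p$, and all the powers $(M_{ab})^e$ with $1\leq e\le N$. Do this for each shear, and add the coefficients of the affine map. The $h$ coordinates of the projection are then fixed polynomials, of degree at most $D=\ell d+2$, in $t\le CmN^\ell$ variables.

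By Warren's theorem~\cite{War68}, in the form given in~\cite{Alo95}, $h\ge t$ such polynomials take at most $(8eDh/t)^t$ sign vectors in $\{-1,0,1\}^h$. Take $N=\lceil C'm^{1/\rho}\rceil$, with $C'$ so large that $t/h$ is small and this count is less than $e^{h/8}$. By Hoeffding's inequality, a uniform $\epsilon\in\{\pm1\}^h$ agrees with a given sign vector in more than $3h/4$ places with probability at most $e^{-h/8}$. So some $\epsilon$ differs from each of the sign vectors in at least $h/4$ places. The unit vector $u\in E$ with coordinates $\epsilon/\sqrt h$ is then at distance at least $1/2$ from every exact network of readout width at most $m$. Since $\Vert u\Vert_s\le(1+N)^{s/2}$, rescaling $u$ gives $\mathcal{E}(m)\ge\frac12(1+N)^{-s/2}$.
\end{proof}

The lower bound also holds for the SiLU, by the same proof, if $m$ counts all units.

The exponent is often easy to find. Let $\ell^*$ be the largest dimension of $U$ in a tied pair, and let $\delta$ be the degree of growth of $h_d$. Suppose that every vector tied to a line $\R\xi$ is a sum of vectors tied to $\ell^*$-dimensional spaces containing $\xi$. Then $J_\ell=J_0$ for $\ell<\ell^*$ and $J_\ell=\R[\xi]^n$ for $\ell\geq\ell^*$, so $\rho=\delta-\ell^*$. For $d\ge2$ this gives:
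\begin{center}
\begin{tabular}{lccc}
constraint & $\delta$ & $\ell^*$ & $\rho$\\ \hline
gradient fields & $d$ & $1$ & $d-1$\\
closed $k$-forms, $1\le k<d$ & $d$ & $k$ & $d-k$\\
divergence-free vector fields & $d$ & $d-1$ & $1$\\
divergence-free symmetric tensors & $d$ & $d-1$ & $1$\\
wave equation ($d$ includes time) & $d-1$ & $1$ & $d-2$
\end{tabular}
\end{center}
For forms, the hypothesis holds because $\xi\wedge v=0$ makes $v$ a sum of decomposable forms divisible by $\xi$. For symmetric tensors, it is the spectral theorem. The value $\rho=0$ for the wave equation with $d=2$ reflects d'Alembert's formula.

\begin{remark}\rm
Counting sign vectors is how Maiorov~\cite{Mai99} found the optimal rate for sums of scalar ridge functions; see~\cite{GSSV24} for ridge functions of several variables. In those problems all subspaces of one fixed dimension are allowed. Here the constraint decides which subspaces are allowed and couples them to the output vectors. The selection of pairs in the upper bound is what makes the two bounds meet for every system.
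\end{remark}

{\bf The implicit parametrization, smooth activations.} The hard targets in Theorem~\ref{thm:rate} come from a counting argument, and they may be hard for implicit networks too. We now give targets that are easy for implicit networks.

Let $V$ be the space of vectors $v$ with $A(\xi)v=0$ for all $\xi$. These are the output directions that the constraint leaves free. Call a homogeneous polynomial column $b$ with $Ab=0$ \emph{nontrivial} if its values do not all lie in $V$. If a homogeneous system has an implicit parametrization $B$, then some homogeneous part of a column of $B$ is nontrivial, unless the constraint merely says that $u$ takes values in $V$. Write $\ball_r$ for the ball of radius $r$ about the origin, with Lebesgue measure.

\begin{theorem}[Implicit networks can be exponentially smaller]\label{thm:gap}
Let $\sigma$ be a smooth activation and $b$ a nontrivial column. There are $c,C>0$ such that, for all large $S$, some scalar network $\phi$ with $2d+2S$ units has the following properties. The field $b(\partial)\phi$ is bounded by $C$ on $\ball_1$, and every exact network $\psi$, of any depth, with
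$$\Vert\psi-b(\partial)\phi\Vert_{L^2(\ball_1)}\le c$$
has at least $c\,2^{S/4}$ units.
\end{theorem}
\begin{proof}[\bf Proof]
Let $k$ be the degree of $b$, and put
$$L=2^S,\qquad\Theta(x)=\arccos(|x|^2/2),\qquad\phi_L=L^{-k}\cos(L\Theta).$$
The function $\cos(L\Theta)$ is obtained from $|x|^2/2$ by applying $t\mapsto2t^2-1$ a total of $S$ times, so it takes $d+S$ squarings. If $\sigma''(t_0)\ne0$, then
$$\frac{\sigma(t_0+\eta t)-2\sigma(t_0)+\sigma(t_0-\eta t)}{\eta^2\sigma''(t_0)}\to t^2\qquad(\eta\to0),$$
locally uniformly with all derivatives. So there is a network $\phi$ with $2d+2S$ units that is within $1/L$ of $\phi_L$ in $C^k(\ball_1)$. On that ball,
$$b(\partial)\phi=\operatorname{Re}\big[i^k\,b(\nabla\Theta)\,e^{iL\Theta}\big]+O(1/L),$$
which is bounded independently of $S$.

Choose a unit vector $\lambda\perp V$ such that the polynomial $\lambda\cdot b$ is not zero. Take a smooth cutoff $\chi$ that equals one on $\ball_1$ and is supported in $\ball_{5/4}$, and put
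$$f=\chi\operatorname{Re}\big[i^k\,\lambda\cdot b(\nabla\Theta)\,e^{iL\Theta}\big].$$
Since $\nabla\Theta(x)$ is a nonzero multiple of $x$, the amplitude is not identically zero on $\ball_{1/2}$. By the Riemann--Lebesgue lemma, $\Vert f\Vert_{L^2(\ball_{1/2})}\ge c_0>0$ for large $L$.

Let $\psi$ be exact with $M-1$ units, and apply Theorem~\ref{thm:shears}. A shear with $U=\R^d$ has $v\in V$, so it is annihilated by $\lambda$. Every other shear is constant along some direction. So is the scalar affine function $\lambda\cdot\Lambda$, because the existence of a nontrivial column forces $d\ge2$. Thus $\lambda\cdot\psi$ is a sum of $M$ functions, the $j$th of which is constant along a unit vector $a_j$.

Let $T_j$ average a function along $a_j$ against the triangular probability density on $[-\frac1{2M},\frac1{2M}]$, and let $T=\prod_j(I-T_j)$. The $T_j$ commute and have Fourier multipliers in $[0,1]$. So $T$ annihilates $\lambda\cdot\psi$ and has norm at most one on $L^2(\R^d)$. Its output on $\ball_{1/2}$ depends only on its input on $\ball_1$. Therefore
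$$\Vert Tf\Vert_{L^2(\ball_{1/2})}\le\Vert f-\lambda\cdot\psi\Vert_{L^2(\ball_1)}.$$

Along every line in $\ball_{5/4}$ we have $|\Theta''|\ge1$, because $\arcsin$ is convex with slope at least one on $[0,1)$. Van der Corput's lemma~\cite[Chapter VIII]{Ste93} bounds an integral $\int a\,e^{iL\Theta}$ over such a segment by $CL^{-1/2}(\sup|a|+\int|a'|)$. Hence $|T_jf|\le CML^{-1/2}$, and $T_jf$ is supported in $\ball_2$. Telescoping the product gives
$$\Vert f-Tf\Vert_{L^2(\R^d)}\le\sum_j\Vert T_jf\Vert_{L^2(\R^d)}\le CM^2L^{-1/2}.$$
Altogether,
$$\Vert\psi-b(\partial)\phi\Vert_{L^2(\ball_1)}\ge c_0-CM^2L^{-1/2}-C/L.$$
An error of at most $c_0/2$ therefore requires $M\ge c'L^{1/4}$.
\end{proof}

\begin{remark}\rm
Oscillating radial targets are used against shallow networks in~\cite{ES16}, and oscillation is created by iteration in~\cite{Tel16}. As in the latter, our dimension is fixed and the Lipschitz constant of the target grows exponentially with $S$.
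\end{remark}

{\bf The implicit parametrization, ReLU.} With the ReLU, this gap disappears. The plan is to replace $\phi$ by a spline whose derivatives of order $k$ are continuous and piecewise affine, and to compute those derivatives without any error. The grid of the spline has exponentially many cells, and a continuous network cannot determine the cell of every input. The next proposition gets around this by multiplying every bit by a length that vanishes where the bit is in doubt.

\begin{proposition}\label{prop:segment}
Let $c:\Z^d\to\Z$ vanish outside $\{3,\dots,2^\beta-4\}^d$. Suppose that, on $\{0,\dots,2^\beta-1\}^d$, it is computed in binary by a Boolean circuit of size $R\ge\beta d$. Let $w\in\R^d$ satisfy $0<|w_i|\le1/2$ for all $i$. Then
$$G(y)=\int_0^1c(\lfloor y+tw\rfloor)\,dt$$
is computed on all of $\R^d$ by a ReLU network with $\poly(R)$ units.
\end{proposition}
\begin{proof}[\bf Proof]
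Clamping each $y_i$ to $[1,2^\beta-1]$ does not change $G$, so we do this first. On $[0,2^\beta]$, the distance to an arithmetic progression of step at least one is a triangle wave, which $O(\beta)$ units compute by repeated folding~\cite{Tel16}.

The coordinate $y_i+tw_i$ is an integer for at most one $t\in[0,1]$. If there is such a $t$, it equals
$$\tau_i=\min\{1,\ \dist(y_i,\Z)/|w_i|\}.$$
Sort $0,\tau_1,\dots,\tau_d,1$ into $t_0\le\dots\le t_{d+1}$, using minima and maxima. Put $\lambda_j=t_{j+1}-t_j$ and $z^j=y+\frac12(t_j+t_{j+1})w$. Then
$$G(y)=\sum_{j=0}^d\lambda_j\,c(\lfloor z^j\rfloor),\qquad\dist(z^j_i,\Z)\ge|w_i|\lambda_j/2.$$
For $0\le r<\beta$, consider
$$s_r(z)=\max\{0,\ 2^{r-1}-\dist(z,\ 3\cdot2^{r-1}+2^{r+1}\Z)\}.$$
It is zero when the $r$th binary digit of $\lfloor z\rfloor$ is zero, and it is at least $\dist(z,\Z)$ when that digit is one. Hence $\min\{\lambda_j,\,2s_r(z_i^j)/|w_i|\}$ equals $\lambda_j$ times the $r$th digit of $\lfloor z^j_i\rfloor$, for every input $y$.

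Now run the circuit on these scaled bits. An AND gate is a minimum, an OR gate is a maximum, and a NOT gate is $a\mapsto\lambda_j-a$. We obtain $\lambda_j$ times each output bit. With the output written in two's complement, a linear combination of these gives $\lambda_jc(\lfloor z^j\rfloor)$. Sum over $j$.
\end{proof}

\begin{theorem}[With the ReLU, every implicit network can be made explicit]\label{thm:relu}
Let $\phi$ be a scalar network with a smooth activation, at most $S$ units, where $S\ge d$, and parameters at most $2^S$ in absolute value. Let $k\ge0$ and $0<\varepsilon<1/2$. There is a compactly supported function $F$ such that
$$|\partial^\alpha F-\partial^\alpha\phi|\le\varepsilon\quad\text{on }[-1,1]^d\quad\text{for all }|\alpha|=k,$$
and such that the map $(\partial^\alpha F)_{|\alpha|=k}$ is computed on all of $\R^d$ by a ReLU network with
$$(d+k+1)^{O(k+1)}\,\big(S+\log(1/\varepsilon)\big)^{O(1)}$$
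units. In particular, if $b$ is a homogeneous column of degree $k$ with $Ab=0$, then $b(\partial)F$ is an exact ReLU network of this size that approximates $b(\partial)\phi$.
\end{theorem}

For a homogeneous system, every homogeneous part of every column of an implicit parametrization satisfies $Ab=0$. The theorem therefore applies to all of $B(\partial)\phi$, one part at a time.

\begin{proof}[\bf Proof]
\emph{Directions.} Take a prime $p$ with $d+k+1<p\le2(d+k+1)$. Form the $d\times(k+1)$ integer matrix whose $(i,j)$ entry is the inverse of $d+j-i$ modulo $p$, taken in $\{1,\dots,p-1\}$. It is a Cauchy matrix modulo $p$, so all its square minors are nonzero. Let $\Xi$ be the list of its $k+1$ columns together with $e_1,\dots,e_d$. Any $d$ members of $\Xi$ have a nonzero integer determinant, of absolute value at most
$$\Gamma=((k+1)p)^{k+1}.$$
For a sublist $I\subset\Xi$, write $D_I=\prod_{\zeta\in I}\langle\zeta,\nabla\rangle$. If $|\alpha|=k$, then
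\begin{equation}\label{eq:expand}
\partial^\alpha=\sum_{|I|=k}a_{\alpha I}D_I,\qquad\sum_I|a_{\alpha I}|\le(d\Gamma)^k.
\end{equation}
To see this, treat the factors $\partial_i$ one at a time, and expand each in a basis chosen from the directions not yet used in that term. Cramer's rule bounds the coefficients by $\Gamma$.

\emph{The spline.} Let $h$ be a small negative power of two. For $\nu\in\Z^d$ with $h\nu\in[-2,2]^d$, let $c(\nu)$ be an integer multiple of $h$ within $h$ of $h^{-k}\phi(h\nu)$. Put $c(\nu)=0$ elsewhere. By rounding the parameters and evaluating $\phi$ in finite precision, we can take $c$ to be computed by a circuit of size $\poly(S,k,\log(1/h))$.

Let $M_\Xi$ be the box spline with directions $\Xi$~\cite{BHR93}. It is the density of $\sum_{\zeta\in\Xi}t_\zeta\zeta$, where the $t_\zeta$ are independent and uniform on $[0,1]$. Define
$$F(x)=h^k\sum_\nu c(\nu)\,M_\Xi(x/h-\nu).$$
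The derivative of $M_\Xi$ along $\zeta\in\Xi$ is $M_{\Xi\setminus\zeta}-M_{\Xi\setminus\zeta}(\cdot-\zeta)$. So, for $|I|=k$,
$$D_IF(x)=\sum_\nu c_I(\nu)\,M_{\Xi\setminus I}(x/h-\nu),$$
where $c_I$ is obtained from $c$ by taking one backward difference along each $\zeta\in I$.

The list $\Xi\setminus I$ has $d+1$ members. Put $d$ of them in a matrix $Z$, call the last one $\zeta$, and let $w=-Z^{-1}\zeta$. By Cramer's rule, $0<|w_i|\le\Gamma$. Splitting $\Z^d$ into the cosets $\nu_0+Z\Z^d$, with $\nu_0\in Z[0,1)^d$, gives
\begin{equation}\label{eq:cosets}
D_IF(x)=\frac1{|\det Z|}\sum_{\nu_0}\int_0^1c_I\Big(\nu_0+Z\big\lfloor Z^{-1}(x/h-\nu_0)+tw\big\rfloor\Big)\,dt.
\end{equation}

\emph{Accuracy.} There are $|\det Z|$ cosets, so Eq.~\ref{eq:cosets} is an average of values $c_I(\nu)$ with $|h\nu-x|\le h\poly(d,k)$. For $x\in[-1,1]^d$ and small $h$, each such value is within $2^kh$ of an average of $D_I\phi$ over points at distance at most $h\poly(d,k)$ from $x$. The derivatives of $\phi$ of order $k+1$ are at most $2^{\poly(S,k)}$. With Eq.~\ref{eq:expand}, this gives $|\partial^\alpha F-\partial^\alpha\phi|\le2^{\poly(S,k)}h$ on the cube. So we may take $\log(1/h)=\poly(S,k)+\log(1/\varepsilon)$.

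\emph{Size.} Cut each integral in Eq.~\ref{eq:cosets} into $2\Gamma$ equal parts. After an affine change of the input and a rescaling of the output, each part has the form in Proposition~\ref{prop:segment}, with a circuit of size $2^k\poly(S,k,\log(1/h))$. There are at most $(d+k+1)^k$ sublists $I$, and at most $\Gamma$ cosets for each. By Eq.~\ref{eq:expand}, all the $\partial^\alpha F$ are linear readouts of the resulting network, which has the stated size.

Finally, $A(\partial)b(\partial)F=0$ in the sense of distributions, because $Ab=0$.
\end{proof}

{\bf Discussion.} We close with what these results say about the problem in~\cite{Sar19}, and what they leave open.
\begin{itemize}
\item[(i)] For universal approximation, the implicit parametrization is not the only option. Among homogeneous constraints, exact networks are universal whenever an implicit parametrization exists, and also for systems such as the wave equation where none does. For inhomogeneous constraints, it can be the only option.
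\item[(ii)] For size, the answer depends on the activation. With sigmoid, tanh or SiLU, every nontrivial homogeneous constraint that has an implicit parametrization exhibits an exponential gap. With the ReLU, none does, and for operators $B$ of bounded order the cost per column is polynomial in the dimension as well.
\item[(iii)] Some condition on the activation is needed in Theorem~\ref{thm:universal}. With the squared ReLU, every polynomial map is a deep network, so exact networks are universal for every homogeneous system, including the Laplace equation. Products, which~\cite{Sar19} identifies as the new ingredient in $\nabla\phi$, thus remove the obstruction. We have not treated the softplus or the GELU.
\item[(iv)] Variable coefficients and nonlinear constraints remain open. So does the optimal size of exact ReLU networks for systems, such as the wave equation, where they are universal but no implicit parametrization exists.
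\end{itemize}

\end{document}
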